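# The number of plateaus of natural policy gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the plateaus of tabular natural policy gradient flows started at the uniform policy, that is, the deterministic policies that they approach. Consider discounted Markov decision processes with $n$ states, at most two actions per state, uniform initial state distribution and horizon $H=(1-\gamma)^{-1}$. For large $H$ and $n\ge C\log H$, the worst-case number of plateaus is $n\sqrt H$ up to logarithmic factors. This holds for Kakade's geometry and for the $\sigma$-geometries with $1\le\sigma<2$, which include Morimura's. In particular, a process with $2k+4$ states, horizon $2^{O(k)}$ and polynomial bit size can have $2^k$ plateaus. The exponent $1/2$ of the horizon persists at $\sigma=2$ and fails for every $\sigma>2$. Finally, for a fixed discount factor close to one and non-uniform initial state distributions, Morimura's flow can have $2^{\Omega(n)}$ plateaus, whereas Kakade's flow has $O(n)$.

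## 1 Introduction

Natural policy gradient (NPG) methods optimize the reward of a Markov decision process (MDP) by ascending its gradient in a Riemannian metric. One of their original motivations was to avoid the plateaus of ordinary policy gradients [6, 12].

Müller and Montúfar [15] showed that the metrics of Kakade [6] and of Morimura et al. [12] are Hessian metrics on the polytope of state-action frequencies. They also placed the latter in a family of $\sigma$-geometries, where it has $\sigma=1$. When the optimal policy is unique, they proved linear convergence for Kakade's and Morimura's flows and the rate $O(t^{-1/(\sigma-1)})$ for $1<\sigma<2$.

These rates describe the approach to the last vertex of the polytope. The two-state experiments in [15] show that a flow may first stall near another vertex, seemingly more so for Kakade's metric and for large $\sigma$. We ask how many such phases can precede the final one. The answer limits how far the asymptotic picture of [15] can be made global.

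**Contributions.** All flows start at the uniform policy. A *plateau* is a deterministic policy that the flow approaches up to a fixed tolerance $\delta\le1/4$ in all states simultaneously. Our examples have one or two actions in each state.

- We construct one MDP with $2k+4$ states, uniform initial distribution and polynomial bit size on which Kakade's flow and all $\sigma$-flows with $\sigma$ in a given range $[1,\bar\sigma]$ have $2^k$ plateaus (Theorem 4).
- For uniform initial distributions, at most two actions, large $H$ and $n\ge C\log H$, the worst-case number of plateaus is $n\sqrt H$ up to logarithmic factors, for Kakade's flow and for $1\le\sigma<2$ (Theorems 5 and 9).
- For $\sigma=2$ the same bounds hold with an extra factor $\sqrt n$ in the upper bound. For $\sigma>2$ the lower bound increases to $nH^{(\sigma-1)/2}$, up to logarithmic factors.
- For $\gamma=0.99$ and $\delta=1/4$, Morimura's flow can have $2^k$ plateaus on $3k+5$ states if the initial distribution has exponentially small entries. Kakade's flow has $O(k)$ plateaus on the same MDP (Theorem 14).

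**Related work.** Kakade's and Morimura's flows trace entropic regularization paths, and explicit convergence exponents are given in [13, 14]. Ordinary softmax policy gradients can need exponential time [8], which concerns the duration of plateaus. We are not aware of earlier bounds on their number for NPG flows.

Exponentially long paths are classical in parametric linear programming [16] and also occur for support vector machines and the lasso [4, 9]. Affine scaling trajectories can follow the Klee–Minty path when started close to the boundary [10]. The central path can do so after exponentially many redundant constraints are added [3].

Closest to our work, Kaul and Végh [7], building on [1], showed that the central path of an MDP can have exponential straight line complexity. Their result concerns self-concordant barriers and a doubly exponential horizon. Ours covers the entropic geometries used in policy optimization and needs only a singly exponential horizon.

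Our ladder of maximizing and averaging states is a variant of the constructions in [11, 1, 7], and a tent map recursion also appears in [7]. The new element is a state that makes the flow drive this ladder from the uniform policy. The square root in our upper bound has the same origin as the $O(\varepsilon^{-1/2})$ bounds for approximate regularization paths [5, 9].

**Notation.** We write $D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$ for the Bregman divergence and $f^j$ for the $j$-th iterate of a map $f$. Logarithms are natural.

## 2 Natural policy gradient flows in state-action space

**Setting 1.** Consider an MDP with $n$ states, action sets $\mathcal A_s$ of size at most $m\ge2$, transition kernel $\alpha$, reward $r$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu>0$. Let $N\le nm$ be the number of state-action pairs, and put
$$H=(1-\gamma)^{-1},\qquad \Omega=H/\mu_{\min}.$$
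We multiply the discounted state-action frequencies by $\Omega$. They then form the polytope $\{x\ge0: Bx=\mu/\mu_{\min}\}$, where
$$(Bx)(s)=\sum_a x(s,a)-\gamma\sum_{s',a'}\alpha(s|s',a')\,x(s',a').$$
The marginals $\rho(s)=\sum_a x(s,a)$ satisfy $\rho(s)\ge1$ and $\sum_s\rho(s)=\Omega$. The corresponding policy is $\pi(a|s)=x(s,a)/\rho(s)$.

Kakade's geometry is the Hessian geometry of $\phi(x)=\sum_{s,a}x(s,a)\log\pi(a|s)$. For $\sigma\ge1$, the $\sigma$-geometry is that of a potential with $\nabla^2\phi(x)=\operatorname{diag}(x^{-\sigma})$. We denote by $x_t$ the gradient flow of $\langle r,x\rangle$ on the polytope, started at the uniform policy. **For Kakade's geometry we set $\sigma=1$ in all constants.**

By [15, Section 5], $x_t$ is the image of the NPG flow with tabular softmax policies. Rescaling by $\Omega$ only changes the unit of time, since the metrics are homogeneous.

The flow exists for all $t\ge0$ and maximizes $t\langle r,x\rangle-D_\phi(x,x_0)$ over the polytope [2, 13, 15]. Indeed, this maximizer is unique by strict convexity. It is interior because $\phi$ is infinite or has infinite slope at the boundary, and it is smooth in $t$ by the implicit function theorem. This argument does not need a common action set. If one is desired, the only action of a state can be duplicated, which leaves Kakade's and Morimura's flows unchanged once duplicates are identified.

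**Definition 2 (Plateau).** Fix $\delta\in(0,1/4]$. A deterministic policy $s\mapsto a_s$ is a *plateau* if there is a time $t$ with $\pi_t(a_s|s)\ge1-\delta$ for all $s$. We denote the number of plateaus by $P$ and set
$$b=b_\sigma=\int_\delta^1u^{-\sigma}\,du>1.$$

The optimality condition for $x_t$ gives a unique vector $W_t$ on the states, continuous in $t$, such that
$$\ell_t:=\nabla\phi(x_t)-\nabla\phi(x_0)=tr-B^\top W_t. \tag{1}$$
In Kakade's geometry and in the $\sigma$-geometry, respectively,
$$\ell_t(s,a)=\log\big(|\mathcal A_s|\,\pi_t(a|s)\big)\qquad\text{and}\qquad \ell_t(s,a)=\int_{x_0(s,a)}^{x_t(s,a)}u^{-\sigma}\,du. \tag{2}$$
We read (1) as a Bellman equation with a cost for visiting each state.

**Lemma 3 (Perturbed Bellman equation).** *Let $Q_t(s,a)=tr(s,a)+\gamma\sum_{s'}\alpha(s'|s,a)W_t(s')$ and $e_t(s)=\max_a\ell_t(s,a)$.*

1. *We have $W_t(s)=\max_aQ_t(s,a)-e_t(s)$.*
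2. *If $\rho_0(s),\rho_t(s)\in[\underline\rho,\overline\rho]$, then $|e_t(s)|\le(\underline\rho/m)^{1-\sigma}\log(m\overline\rho/\underline\rho)$.*
3. *If $\mathcal A_s=\{a,a'\}$ and $Q_t(s,a)-Q_t(s,a')\ge b\,\rho_t(s)^{1-\sigma}$, then $\pi_t(a|s)\ge1-\delta$.*

*Proof.* Equation (1) says that $\ell_t(s,a)=Q_t(s,a)-W_t(s)$, which gives the first claim.

Since $x_0(s,\cdot)$ is constant, $e_t(s)$ is attained at a most likely action. For Kakade's geometry this gives $0\le e_t(s)\le\log m$. For the $\sigma$-geometry both limits of the integral in (2) lie in $[\underline\rho/m,\overline\rho]$, where $u^{-\sigma}\le(\underline\rho/m)^{1-\sigma}u^{-1}$. This proves the second claim.

In all geometries,
$$Q_t(s,a)-Q_t(s,a')=\rho_t(s)^{1-\sigma}\int_{\pi_t(a'|s)}^{\pi_t(a|s)}u^{-\sigma}\,du.$$
The integral is smaller than $b$ if $\pi_t(a'|s)>\delta$, which proves the third claim. ∎

## 3 Lower bounds on the number of plateaus

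In this section $\mu$ is uniform and $m=2$, so that $Bx=\mathbf 1$.

**Theorem 4 (Exponentially many plateaus).** *Let $k$ and $\bar\sigma$ be positive integers. There is an MDP with $2k+4$ states, a unique optimal policy, rewards in $[-1,1]$ and horizon*
$$H=\big\lceil32\,b_{\bar\sigma}(8k+16)^{\bar\sigma}4^k\big\rceil$$
*on which $P\ge2^k$ for Kakade's flow and for every $\sigma$-flow with $1\le\sigma\le\bar\sigma$. For fixed $\delta$ and $\bar\sigma$, its data are rational numbers with $O(k^2)$ bits each.*

**Theorem 5 (Dependence on size and horizon).** *Fix $\delta$ and one of the geometries of Setting 1. There is a constant $C$ such that, for all $H\ge C$ and $n\ge C\log H$, some MDP with $n$ states and horizon $H$ satisfies*
$$P\ge\frac{n\,H^{\max\{1,\sigma-1\}/2}}{(\log H)^C}.$$

### 3.1 The construction

Put $h=2k+4$. We use a reward scale $\varepsilon\in(0,1]$ and a waiting time $w$ such that
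$$1\le w\le\frac H{2h^2},\qquad Hw^{\sigma-2}\ge32\,b\,(4h)^\sigma4^k. \tag{3}$$
Values $w>1$ are needed only for Theorem 5 with $\sigma>2$. Define $p\in(0,1]$, $\beta$ and $c_j$ by
$$w=\frac1{1-\gamma(1-p)},\qquad\beta=\gamma pw=1-\frac wH,\qquad c_j=\varepsilon(\beta/4)^j.$$
Condition (3) implies $\beta^{k+1}\ge1/2$, $H\ge72$ and $\max\{b,2^{k+1}\}\le H^\sigma$.

A *block* consists of the following $h$ states.

- The *sink* $o$ is absorbing and has one action.
- The *clock* $z$ has two actions. The action *stay* returns to $z$. The action *quit* has reward $-1$ and leads to $o$.
- The *ladder* has states $u_j,v_j$ for $0\le j\le k$. Under every action, a ladder state is kept with probability $1-p$. With probability $p$ the process moves according to the table.

| State | Action | Destination |
|---|---|---|
| $u_0$ | only action | $o$ |
| $v_0$ | only action | $o$ or $z$, equally likely |
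| $u_j$, $j\ge1$ | $+$ | $u_{j-1}$ |
| $u_j$, $j\ge1$ | $-$ | $v_{j-1}$ |
| $v_j$, $j\ge1$ | only action | $u_{j-1}$ or $v_{j-1}$, equally likely |

The reward at $v_j$ is $c_j/w$, and all rewards not yet specified are zero. The next two lemmas hold for each block of a disjoint union of MDPs.

The sink and the clock have the same optimal value. However, staying at the clock departs from the initial policy for about $H$ steps, and every geometry charges for this. The charge is
$$\Lambda_t=W_t(o)-W_t(z).$$

**Lemma 6 (The clock).** *Let $\Lambda_-=\frac12H(2h)^{1-\sigma}$, $\Lambda_+=2^\sigma H\log(2hH)$ and $T=\Lambda_++H^\sigma$. For all $t\ge T$,*
$$\pi_t(\mathrm{stay}|z)\ge1-\delta\qquad\text{and}\qquad\Lambda_-\le\Lambda_t\le\Lambda_+.$$

*Proof.* Applying (1) to the self-loops at $z$ and $o$ gives
$$\Lambda_t=H\big(\ell_t(z,\mathrm{stay})-\ell_t(o)\big).$$
The block has total mass $hH$, so Lemma 3(2) gives $\Lambda_t\le H(e_t(z)-e_t(o))\le\Lambda_+$ for all $t$. For $t\ge T$ it follows that
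$$Q_t(z,\mathrm{stay})-Q_t(z,\mathrm{quit})=t-\gamma\Lambda_t\ge H^\sigma.$$
Lemma 3(3), applied with the tolerances $\delta$ and $1/H$, yields $\pi_t(\mathrm{stay}|z)\ge\max\{1-\delta,\gamma\}$. For Kakade's geometry we conclude that $\Lambda_t\ge H\log(2\gamma)\ge H/2$.

Now consider a $\sigma$-geometry. No state is entered again after it has been left. Hence under every policy
$$w\le\rho(s)\le hw\quad\text{for all ladder states }s, \tag{4}$$
and under the uniform policy $\rho_0(z)\le2h$. It follows that
$$x_0(z,\mathrm{stay})\le h,\qquad\rho_0(o)\ge hH-h^2w\ge hH-H/2.$$
For $t\ge T$ we have $\rho_t(z)\ge(1-\gamma^2)^{-1}\ge H/2$. Thus $\rho_t(o)\le\rho_0(o)$, which means $\ell_t(o)\le0$. Moreover $x_t(z,\mathrm{stay})\ge H/4\ge2h$, and so
$$\Lambda_t\ge H\int_h^{2h}u^{-\sigma}\,du\ge\Lambda_-.\qquad∎$$

The charge stays bounded while the rewards in (1) grow linearly in $t$. The ladder folds their ratio $k$ times. For $t\ge T$ put
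$$\xi_t=\frac{\beta\Lambda_t}{2\varepsilon t}-1.$$
With the tent map $f(y)=2|y|-1$, define
$$G=\big\{\xi>-1:\ |f^j(\xi)|\ge2^{j-k-1}(1+\xi)\text{ for }0\le j<k\big\}.$$
The *pattern* of $\xi\in G$ is the sequence of signs of $\xi,f(\xi),\dots,f^{k-1}(\xi)$.

**Lemma 7 (The ladder).** *If $t\ge T$ and $\xi_t\in G$, then $\pi_t$ selects the action $\operatorname{sign}f^j(\xi_t)$ at $u_{j+1}$ with probability at least $1-\delta$, for all $0\le j<k$.*

*Proof.* By (4) and Lemma 3(2), every ladder state satisfies
$$w|e_t(s)|\le\kappa:=2^{\sigma-1}w^{2-\sigma}\log(2h).$$
Solving the equations of Lemma 3(1) for the self-loops gives, for $j\ge1$,
$$\begin{aligned}W_t(u_j)&=\beta\max\{W_t(u_{j-1}),W_t(v_{j-1})\}-we_t(u_j),\\ W_t(v_j)&=tc_j+\tfrac\beta2\big(W_t(u_{j-1})+W_t(v_{j-1})\big)-we_t(v_j).\end{aligned}$$
For $j=0$, the maximum is replaced by $W_t(o)$ and the sum by $W_t(o)+W_t(z)$. Hence the differences $d_j=W_t(u_j)-W_t(v_j)$ satisfy
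$$|d_0-t\varepsilon\xi_t|\le2\kappa,\qquad\Big|d_j-\big(\tfrac\beta2|d_{j-1}|-tc_j\big)\Big|\le2\kappa.$$
The recursion without errors is solved by $d_j^*=tc_jf^j(\xi_t)$. Since $\beta/2\le1/2$, induction gives $|d_j-d_j^*|\le4\kappa$.

For $j<k$, the assumption $\xi_t\in G$ and condition (3) give
$$|d_j^*|\ge\Lambda_t(\beta/4)^{j+1}2^{j-k}\ge\Lambda_-(\beta/4)^{k+1}\ge2^{\sigma+2}hb\,w^{2-\sigma}\ge4\kappa+2b\,w^{2-\sigma}.$$
Thus $d_j$ has the sign of $f^j(\xi_t)$, and $|d_j|\ge2bw^{2-\sigma}$. Finally,
$$Q_t(u_{j+1},+)-Q_t(u_{j+1},-)=\beta d_j/w.$$
This has absolute value at least $bw^{1-\sigma}\ge b\rho_t(u_{j+1})^{1-\sigma}$, so Lemma 3(3) applies. ∎

### 3.2 Proofs of the lower bounds

We use three subsets of $G$.

- The ray $[1,\infty)$ lies in $G$ and has pattern $(+,\dots,+)$, because $f^j(\xi)\ge\xi$ there.
- The interval $(-1,-1+2^{-k}]$ lies in $G$ and has pattern $(-,+,\dots,+)$. Indeed, there $\xi\le-1/2$ and $f^j(\xi)=1-2^j(1+\xi)\ge1/2$ for $1\le j<k$.
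- The zeros of $f^k$ lie in $G$ and realize every pattern. Given signs $\omega_0,\dots,\omega_{k-1}$, put $y_k=0$ and $y_j=\omega_j(1+y_{j+1})/2$. For $j<k$, the number $f^j(y_0)=y_j$ is an odd multiple of $2^{j-k}$ in $(-1,1)$ and has sign $\omega_j$.

Since $\Lambda_-\ge H^{-\sigma}$ and $\Lambda_+\le H^{3\sigma}$, every $K\ge H^{5\sigma}$ satisfies
$$K\ge8T/\Lambda_-\qquad\text{and}\qquad K\ge2^{k+1}\Lambda_+/\Lambda_-. \tag{5}$$
If $\varepsilon\le1/K$, then Lemma 6 gives $\xi_T\ge1$ and $\xi_t\to-1$ as $t\to\infty$. By continuity, $\xi_t$ passes through every zero of $f^k$ after time $T$.

*Proof of Theorem 4.* Take one block with $w=1$ and $\varepsilon=H^{-5\bar\sigma}$. Condition (3) holds for every $\sigma\le\bar\sigma$. By Lemmas 6 and 7, each of the $2^k$ patterns, together with *stay*, is a plateau.

The optimal values obey the recursion in the proof of Lemma 7 with $t=1$, $e_t=0$ and $\Lambda_t=0$. Their differences are $c_jf^j(-1)\ne0$, and *stay* is strictly better than *quit*. Hence the optimal policy is unique. The bit size follows from $\log H=O(k)$. ∎

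*Proof of Theorem 5.* Take $w=1$ if $\sigma\le2$, and $w=H/(2h^2)$ otherwise. Let $k$ be the largest integer satisfying the second inequality of (3). For large $H$ we have $k=\Theta(\log H)$, so the first condition holds as well. Maximality gives
$$4^k\ge H^{\max\{1,\sigma-1\}}(\log H)^{-O(1)}.$$

Form the disjoint union of $J=\lfloor n/h\rfloor$ blocks, where block $i$ has $\varepsilon=K^{-i}$ with $K=H^{5\sigma}$. Add isolated one-action states to reach $n$ states.

Suppose that at a time $t\ge T$ the parameter $\xi_t^i$ of block $i$ is a zero of $f^k$. Then $2^{-k}\le1+\xi_t^i\le2$. Lemma 6 and (5) give
$$\xi_t^{i'}\ge1\quad\text{for }i'>i,\qquad\xi_t^{i'}\le-1+2^{-k}\quad\text{for }i'<i.$$
Thus all blocks have their parameter in $G$, and the flow is at a plateau.

We obtain a plateau for every $i$ and every pattern of block $i$ other than $(+,\dots,+)$. These plateaus are distinct, because $i$ is the last block whose pattern is not $(+,\dots,+)$. Therefore $P\ge J(2^k-1)$. ∎

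**Remark 8 (Tracking the flow).** Along the ordered zeros of $f^k$, the sign of $f^{k-1}$ changes $2^{k-1}$ times. So in Theorem 4 the policy at the single state $u_k$ reverses at least $2^{k-1}$ times. Consider a curve that is piecewise affine in the policy, in the softmax parameters or in the state-action frequencies. Each piece reverses the preferred action at $u_k$ at most once. Tracking $\pi_t$ with entrywise error below $1/4$ therefore takes at least $2^{k-1}$ pieces, on an input of polynomial size.

In contrast, the central path of an MDP can be followed in a number of steps polynomial in $N$ and $\log H$; see [7, Section 1]. This is consistent with our case $\sigma=2$, because the uniform policy need not be the analytic center.

## 4 Upper bounds on the number of plateaus

We return to arbitrary MDPs in Setting 1.

**Theorem 9 (Square-root bound).** *There are constants $C$, depending only on $\sigma$, such that the following hold.*

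1. *For Kakade's flow and every $\mu$,*
$$P\le Cn\sqrt{mH}\,\log(mnH)\qquad\text{and}\qquad P\le1+8nH\log m.$$
2. *For $1\le\sigma<2$, we have $P\le Cm^{\sigma/2}\sqrt{n\Omega}\,\log(m\Omega)$.*
3. *For $\sigma=2$, we have $P\le Cm^{3/2}n\sqrt\Omega\,\log(m\Omega)$.*

For uniform $\mu$ we have $\Omega=nH$. The first two parts then match Theorem 5 up to logarithmic factors, and the third matches its exponent of $H$.

Let $x^*$ be optimal and let $V^*$ be the optimal value function, without the factor $1-\gamma$. Put $\Delta=B^\top V^*-r\ge0$. The optimality gap
$$g(t)=\langle r,x^*-x_t\rangle=\langle\Delta,x_t\rangle$$
is non-increasing. For feasible $y$ with $\phi(y)<\infty$, equation (1) gives the identity underlying the rates in [2, 15]:
$$\partial_tD_\phi(y,x_t)=-\langle r,y-x_t\rangle. \tag{6}$$
Throughout this section $E=m^{\sigma-1}\log(m\Omega)$, so that $|e_t|\le E$ by Lemma 3(2).

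**Lemma 10 (Cost of changing plateaus).** *Let $\sigma\le2$. If the flow is at different plateaus at times $t<t'$, then*
$$\int_t^{t'}\big(g(\tau)-g(t')\big)\,d\tau=D_\phi(x_{t'},x_t)\ge\frac18.$$

*Proof.* The equality is (6) with $y=x_{t'}$. Let $s$ be a state at which the two plateaus differ. For Kakade's geometry,
$$D_\phi(x_{t'},x_t)=\sum_{s'}\rho_{t'}(s')\,D_{KL}\big(\pi_{t'}(\cdot|s'),\pi_t(\cdot|s')\big),$$
and the term of $s$ is at least $1/2$ by Pinsker's inequality.

For the $\sigma$-geometry, $D_\phi(y,x)$ is the sum over all coordinates $i$ of
$$\int_{x_i}^{y_i}(y_i-u)u^{-\sigma}\,du\ge\frac{(y_i-x_i)^2}{2\max\{x_i,y_i\}^\sigma}. \tag{7}$$
Let $\bar\rho=\max\{\rho_t(s),\rho_{t'}(s)\}$, and let $a$ be the preferred action at the time attaining this maximum. Of the two numbers $x_t(s,a)$ and $x_{t'}(s,a)$, one lies in $[3\bar\rho/4,\bar\rho]$ and the other is at most $\bar\rho/4$. This coordinate contributes at least $\bar\rho^{2-\sigma}/8\ge1/8$. ∎

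**Lemma 11 (Total budget).** *For Kakade's flow, $\int_0^\infty g\le\Omega\log m$. For $1\le\sigma<2$, we have $\int_0^\infty g\le C\Omega E$.*

*Proof.* By (6), the integral is at most $D_\phi(x^*,x_0)$. In Kakade's geometry this is at most $\Omega\log m$.

In the $\sigma$-geometry we bound the integrals in (7), using $x_0\ge1/m$. A coordinate with $x_i^*\ge x_{0,i}$ contributes at most $x_i^*E$. Any other coordinate contributes at most
$$\frac{x_{0,i}^{2-\sigma}}{2-\sigma}\le\frac{m^{\sigma-1}x_{0,i}}{2-\sigma}.$$
Both $x^*$ and $x_0$ have total mass $\Omega$, and the claim follows by summation. ∎

These two lemmas already give a bound that is linear in $\Omega$, up to a logarithm. To obtain the square root, we show that each action matters only on a bounded range of time scales.

**Lemma 12 (Elimination of actions).** *We have $\|\ell_t+t\Delta\|_\infty\le2HE$. If $\tau=t\Delta(s,a)\ge4HE$, then*
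$$x_t(s,a)\le\begin{cases}\Omega e^{-\tau/2}&\text{for Kakade's flow and for }\sigma=1,\\ \big((\sigma-1)\tau/2\big)^{-1/(\sigma-1)}&\text{for }\sigma>1.\end{cases}$$

*Proof.* By Lemma 3(1), $W_t$ is the optimal value function for the reward $tr(s,a)-e_t(s)$. Hence $\|W_t-tV^*\|_\infty\le HE$. The first claim follows from
$$\ell_t+t\Delta=B^\top(tV^*-W_t).$$
For $\tau\ge4HE$ it gives $\ell_t(s,a)\le-\tau/2$, and (2) yields the bounds on $x_t(s,a)$. ∎

*Proof of Theorem 9.* Choose times $t_1<\dots<t_P$, one for each plateau, and put $I_i=[t_i,t_{i+1}]$. Let $K=(m\Omega)^{C_0}$, where $C_0$ is a large constant depending only on $\sigma$. Since $N,H\le m\Omega$ and $E\le(m\Omega)^2$, we may assume $K\ge4HE$. Define
$$Z=\bigcup_{\Delta(s,a)>0}\Big[\frac1{K\Delta(s,a)},\frac K{\Delta(s,a)}\Big],\qquad L=\int_Z\frac{dt}t\le2N\log K,$$
and
$$L_i=\int_{I_i\cap Z}\frac{dt}t,\qquad M_i=\int_{I_i}t\,|g'(t)|\,dt.$$
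For $\tau\in I_i$ we have $\tau\big(g(\tau)-g(t_{i+1})\big)\le M_i$. Therefore
$$\int_{I_i\cap Z}\big(g(\tau)-g(t_{i+1})\big)\,d\tau\le L_iM_i. \tag{8}$$

*Kakade's flow and $\sigma<2$.* Lemma 12 provides $q>1$ such that $x_t(s,a)\le C\Omega\,(t\Delta(s,a))^{-q}$ whenever $t\Delta(s,a)\ge K$. For $t\Delta(s,a)\le1/K$ we use $x_t(s,a)\le\Omega$. Integrating $g=\langle\Delta,x_t\rangle$ term by term gives
$$\int_{[0,\infty)\setminus Z}g\le N\Omega\Big(\frac1K+\frac{CK^{1-q}}{q-1}\Big)\le\frac1{16}$$
for large $C_0$. With Lemma 10 and (8), this shows $L_iM_i\ge1/16$ for every $i$.

Integration by parts gives $\sum_iM_i\le\int_0^\infty g$. By the Cauchy–Schwarz inequality,
$$P-1\le4\sum_i\sqrt{L_iM_i}\le4\Big(L\int_0^\infty g\Big)^{1/2}.$$
Lemma 10 alone gives $P-1\le8\int_0^\infty g$. Now Lemma 11 proves part 2, and also part 1 for uniform $\mu$.

In Kakade's geometry, (1) and (2) imply
$$W_t(s)=\log\Big(|\mathcal A_s|^{-1}\sum_ae^{Q_t(s,a)}\Big).$$
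This is the fixed point equation of a $\gamma$-contraction that does not involve $\mu$. So $\pi_t$ is independent of $\mu$, and part 1 holds in general.

*The case $\sigma=2$.* At most $2N$ of the intervals $I_i$ contain a boundary point of $Z$ in their interior. We claim that all others lie in $Z$.

Otherwise some $I_i=[t,t']$ has its interior disjoint from $Z$. Call a state-action pair *active* if $t'\Delta\le1/K$. Every other pair has $t\Delta\ge K$, and hence $x_t,x_{t'}\le2/K$ by Lemma 12. The vector $\ell_{t'}-\ell_t+(t'-t)\Delta$ lies in the range of $B^\top$, so it is orthogonal to $x_{t'}-x_t$. Its entries are bounded by $4HE$. Thus, for large $C_0$,
$$\sum_{\text{active}}(\ell_{t'}-\ell_t)(x_{t'}-x_t)\le\frac{\Omega+8NHE}K<\frac14.$$
Each summand equals $(x_{t'}-x_t)^2/(x_tx_{t'})\ge0$. The pair chosen in the proof of Lemma 10 has frequency at least $3/4$ at one of the two times, so it is active. It contributes at least $1/4$, a contradiction.

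It remains to count the intervals inside $Z$. They satisfy $L_iM_i\ge1/8$ by Lemma 10 and (8). Since $\ell_t=1/x_0-1/x_t$,
$$tg(t)=\langle\ell_t,x^*-x_t\rangle\le m\Omega+N\le2m\Omega.$$
Integration by parts on each of the at most $N$ components of $Z$ gives $\int_Zt|g'(t)|\,dt\le2m\Omega(N+L)$. The Cauchy–Schwarz inequality now yields
$$P-1\le2N+4\sqrt{m\Omega L(N+L)},$$
which proves part 3. ∎

**Remark 13 (Plateaus of the reward).** For Kakade's and Morimura's flows, the plateaus of Theorem 4 can be made plateaus of the learning curve. Take $\bar\sigma=1$, $k\ge2$ and $\delta=2^{-k^2}$. Then $H$ and the plateau times found in Section 3 are still $2^{O(k)}$. By Lemma 10, the average of $|g'|$ between two consecutive such times is at least $2^{-O(k)}$.

Let $A^\pi=r-B^\top V^\pi$ be the advantage function. Kakade's flow has $|g'|=\sum x_t(A^{\pi_t})^2$. Morimura's flow has $|g'|=\min_V\sum x_t(r-B^\top V)^2$, which is at most the same expression. At a plateau, both are therefore at most $4\delta\Omega H^2=2^{-k^2+O(k)}$.

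## 5 Separation at a fixed discount factor

In Theorem 9, the bound for Morimura's flow depends on $\mu_{\min}$, while the bound for Kakade's flow does not. This dependence cannot be removed.

**Theorem 14 (Exponential separation).** *For every $\delta\in(0,1/4]$ there is $\gamma<1$ with the following property. For every $k$ there is an MDP with $3k+5$ states, at most two actions per state, discount factor $\gamma$ and $\mu_{\min}\ge2^{-O(k)}$, on which Morimura's flow has $P\ge2^k$ and Kakade's flow has $P=O(k)$. For $\delta=1/4$ one can take $\gamma=0.99$.*

In Morimura's geometry, the multiplier of an absorbing state records the logarithm of its frequency, amplified by $H$. A much rarer state can react to this signal while barely changing it. We chain $k$ such amplifiers.

*Proof.* Here $b=\log(1/\delta)$. Let
$$F(\lambda)=\gamma H\big(2\nu\log\cosh(\lambda/2)-(1-2\nu)\log2\big).$$
Choose $\nu\in(0,1/2)$ so that the bracket is negative at $b$ and positive at $b+1$. Then choose $\gamma$ so close to one that
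$$F(b)\le-b-2,\qquad F(b+1)\ge b+2. \tag{9}$$
For $\delta=1/4$, the values $\nu=0.3$ and $\gamma=0.99$ give $F(b)<-14$ and $F(b+1)>7$. Let $\varepsilon>0$ be small. All implied constants below depend only on $\delta$, $\nu$ and $\gamma$.

*The MDP.* The states are $o$, $z$ and $s_j,y_j^+,y_j^-$ for $0\le j\le k$.

- The states $o$ and $y_j^\pm$ are absorbing with one action. The state $z$ is absorbing with two actions, of rewards $0$ and $-1$.
- The state $s_j$ has actions $+$ and $-$. With probability $\varepsilon$, action $\pm$ leads to $y_j^\pm$.
- With the remaining probability, action $+$ at $s_j$ with $j\ge1$ leads to $y_{j-1}^+$, $y_{j-1}^-$ and $z$ in the proportions $\nu:\nu:1-2\nu$. In all other cases the remaining probability goes to $o$.

We set $r(s_0,+)=\varepsilon$, and all unspecified rewards are zero. The initial distribution is proportional to $1$ at $o$ and $z$, to $\varepsilon^{2j+1}$ at $s_j$, and to $\varepsilon^{2j+3}$ at $y_j^\pm$.

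*A recursion for the logits.* Put
$$\lambda_j(t)=\log\frac{\pi_t(+|s_j)}{\pi_t(-|s_j)}=Q_t(s_j,+)-Q_t(s_j,-).$$
For an absorbing state $y$ and its action $a$ of reward zero, (1) gives
$$W_t(y)=-H\log\frac{x_t(y,a)}{x_0(y,a)}. \tag{10}$$
No transition enters $s_j$. Hence, up to a factor independent of $t$ and of the sign, the frequency of $y_j^\pm$ equals $\pi_t(\pm|s_j)+\zeta_j(t)$. Here $\zeta_j(t)\in[0,2\varepsilon/\gamma]$ accounts for the initial mass and the inflow from $s_{j+1}$, and it is the same for both signs. By (10),
$$W_t(y_j^+)-W_t(y_j^-)=-H\vartheta_j\lambda_j\qquad\text{for some }\vartheta_j=\vartheta_j(t)\in[0,1].$$
The definition of $Q_t$ now gives $(1+\varepsilon\gamma H\vartheta_0)\lambda_0=\varepsilon t$ and
$$(1+\varepsilon\gamma H\vartheta_{j+1})\lambda_{j+1}=\gamma(1-\varepsilon)\big[\nu W_t(y_j^+)+\nu W_t(y_j^-)+(1-2\nu)W_t(z)-W_t(o)\big].$$

Suppose that $t\ge1/\varepsilon$ and $|\lambda_j|\le b+1$. The frequencies of $o$ and $z$ differ from their initial values by factors $1+O(\varepsilon)$, and the better action at $z$ has probability $(1+e^{-t})^{-1}$. So (10) yields
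$$W_t(o)=O(\varepsilon),\quad W_t(z)=-H\log2+O(\varepsilon),\quad W_t(y_j^\pm)=-H\log\big(2\pi_t(\pm|s_j)\big)+O(\varepsilon).$$
Since $4\pi_t(+|s_j)\pi_t(-|s_j)=\cosh(\lambda_j/2)^{-2}$, we obtain $\lambda_{j+1}=F(\lambda_j)+O(\varepsilon)$. We fix $\varepsilon$, independently of $k$, so small that
$$|\lambda_{j+1}-F(\lambda_j)|\le1\qquad\text{whenever }t\ge1/\varepsilon\text{ and }|\lambda_j|\le b+1. \tag{11}$$

*Every pattern occurs.* Let $I=[b,b+1]$ and $\omega_0=+1$, and fix signs $\omega_1,\dots,\omega_k$. We construct nested compact time intervals $T_j$ with $\lambda_j(T_j)=\omega_jI$.

The function $\lambda_0$ is continuous, starts at zero and tends to infinity. Hence $T_0$ exists, and on it $t\ge b/\varepsilon$. Given $T_j$, we use (9), (11) and the fact that $F$ is even. They show that $\lambda_{j+1}(T_j)$ contains $[-b-1,b+1]$. By continuity, some compact subinterval $T_{j+1}$ is mapped onto $\omega_{j+1}I$.

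At any time in $T_k$ we have $\pi_t(\omega_j|s_j)\ge1-\delta$ for all $j$. The better action at $z$ also has probability at least $1-\delta$. Thus $P\ge2^k$ for Morimura's flow. The bound for Kakade's flow is Theorem 9(1). ∎

## 6 Discussion

The convergence rates of [15] can be preceded by exponentially many plateaus, even from the uniform policy and on inputs of polynomial size. The Bregman identity behind those rates also limits the number of plateaus. For Kakade's geometry and $1\le\sigma<2$, with uniform initial distribution and at most two actions, this limit is attained up to logarithmic factors once $n\ge C\log H$.

Measured by the worst-case number of plateaus, geometries with $\sigma>2$ are indeed worse, as the experiments in [15] suggest. For Kakade's and Morimura's metrics the comparison is reversed when the initial distribution is very uneven.

We have not determined the logarithmic factors, the sharp dependence on $m$ and $\mu_{\min}$, or the sharp dependence on $n$ at $\sigma=2$. For $\sigma>2$ we prove only a lower bound. Our results concern flows and curves that track them, and they do not bound the number of iterations of methods with large step sizes, which may skip plateaus.

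## References

1. X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2018.
2. F. Alvarez, J. Bolte and O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.*, 2004.
3. A. Deza, E. Nematollahi, R. Peyghami and T. Terlaky. The central path visits all the vertices of the Klee–Minty cube. *Optim. Methods Softw.*, 2006.
4. B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 2012.
5. J. Giesen, J. Müller, S. Laue and S. Swiercy. Approximating concavely parameterized optimization problems. *NeurIPS*, 2012.
6. S. Kakade. A natural policy gradient. *NeurIPS*, 2001.
7. M. Kaul and L. A. Végh. Markov decision processes have exponential straight line complexity. arXiv:2612.34243, 2026.
8. G. Li, Y. Wei, Y. Chi and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.
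9. J. Mairal and B. Yu. Complexity analysis of the lasso regularization path. *ICML*, 2012.
10. N. Megiddo and M. Shub. Boundary behavior of interior point algorithms in linear programming. *Math. Oper. Res.*, 1989.
11. M. Melekopoglou and A. Condon. On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA J. Comput.*, 1994.
12. T. Morimura, E. Uchibe, J. Yoshimoto and K. Doya. A new natural policy gradient by stationary distribution metric. *ECML PKDD*, 2008.
13. J. Müller and S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163, 2024.
14. J. Müller, S. Çaycı and G. Montúfar. Fisher-Rao gradient flows of linear programs and state-action natural policy gradients. arXiv:2403.19448, 2024.
15. J. Müller and G. Montúfar. Geometry and convergence of natural policy gradient methods. arXiv:2211.02105, 2022.
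16. K. G. Murty. Computational complexity of parametric linear programming. *Math. Program.*, 1980.
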